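\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\ET}{\mathcal{T}}

\begin{document}

\title{Invasion Percolation in Logarithmic Parallel Time, and Faster
Eden and Solid-on-Solid Growth after Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machta and Greenlaw showed that {\em invasion percolation}, {\em Eden
growth}, {\em ballistic deposition\/} and {\em restricted
solid-on-solid\/} (RSOS) growth can be simulated in $O(\log^2 N)$ time
on an exclusive write parallel machine with polynomially many
processors, where $N$ is the system size. We lower this time for three
of the four models, on arbitrary connected graphs. Invasion
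percolation, with or without trapping, is sampled exactly in
$O(\log N)$ time using one processor per site and bond, instead of
$N^3/\log N$ processors. This time is optimal when the graph is part of
the input. Eden and RSOS growth are sampled with inverse polynomial
error in $O(\log^2 N/\log\log N)$ time on polynomially many processors,
provided a table of polynomial size has been prepared once for the
graph. Without a table, an $o(\log^2 N)$ algorithm for either of these
models or for ballistic deposition, valid for all graphs and initial
clusters, would give such an algorithm for directed reachability, where
none is known. We do not speed up ballistic deposition.
\end{abstract}

\section{Introduction}
\label{se-intro}

Fluid entering a porous rock, a spreading colony of cells and a film
growing from a vapor are commonly modeled by rules that add one
particle at a time. Each particle changes the choices open to the next,
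so a large cluster appears to record a long history. Parallel
complexity measures how much of this history is needed: one asks how
few steps a machine with polynomially many processors must take to
produce a cluster with the right statistics~\cite{Ma}.

Machta and Greenlaw~\cite{MaGr} studied this question for invasion
percolation, Eden growth, ballistic deposition and restricted
solid-on-solid (RSOS) growth. They reduced each model to a minimum
weight path problem and solved it by repeated squaring. On a concurrent
read, exclusive write parallel random access machine (CREW P-RAM) this
takes $O(\log^2 N)$ time for a system of size $N$. For invasion
percolation it uses $N^3/\log N$ processors.

Later work on general graph problems gives other bounds. If concurrent
writes are permitted, minimum weight paths can be found in randomized
$O(\log N)$ time~\cite{HaPaRe}. On the CREW P-RAM,
Lifshitz~\cite{Lif} has recently reduced the number of processors to
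$O(NM)$ for a graph with $M$ bonds, with running time $O(\log^3 N)$.
Invasion with {\em bond\/} weights is Prim's algorithm. Wang, Yu, Gu
and Shun~\cite{WaYuGuSh} recover its order from a minimum spanning tree
with $O(N\log N)$ work in $O(\log^2 N\log\log N)$ time, and
Dhulipala et al.~\cite{DhDoGoGu} treat the related dendrogram problem.
The models of~\cite{MaGr} have {\em site\/} weights, and we shall see
that the spanning tree does not then determine the order. To our
knowledge, no time bound of $o(\log^2 N)$ on the CREW P-RAM has been
given for any of the four models.

We prove three results, stated precisely in
Section~\ref{se-algorithms}. First, invasion percolation with or
without trapping can be sampled exactly in $O(\log N)$ time with $N+M$
processors. The time is optimal when the graph is an input. On a
lattice the total work falls from $O(N^3\log N)$ to $O(N\log N)$, the
cost of the usual sequential simulation with a heap. Second, Eden and
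RSOS growth can be sampled with error $N^{-\alpha}$, for any fixed
$\alpha$, in $O(\log^2N/\log\log N)$ time with polynomially many
processors. This algorithm consults a table that is computed once for
the graph, in $O(\log^2 N)$ time, and then serves for any number of
independent runs. Third, on general graphs with general initial
clusters, sampling Eden growth, RSOS growth or ballistic deposition
without a table is at least as hard as directed reachability. The best
known CREW time for that problem is still $O(\log^2 N)$.

The first algorithm replaces minimum weight paths by the elimination
tree of sparse matrix theory~\cite{Liu}. We show that the invasion
order obeys a simple recurrence on this tree, and solve the recurrence
with heavy paths~\cite{SlTa}. The second algorithm lengthens paths by
joining overlapping ones, as in the locally shortest paths of
Demetrescu and Italiano~\cite{DeIt}. The difficulty is that many
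processors may discover a path at once and may not all report it. We
use stored samples of the growth process to decide in advance which
processors should report, and a correlation inequality to show that
they are few.

Section~\ref{se-parallel} describes the machine and the subroutines we
need. Section~\ref{se-growth} defines the models and establishes their
structural properties. Section~\ref{se-algorithms} contains the
algorithms and the lower bounds, and Section~\ref{se-discussion}
reviews what remains open.

\section{Parallel computation}
\label{se-parallel}

\subsection{The probabilistic P-RAM}

We use the probabilistic CREW P-RAM of~\cite{MaGr}, restricted to words
of $O(\log N)$ bits. The processors run synchronously and share a
memory. In one step a processor may draw a uniform random integer from
a range of polynomial size. Any number of processors may read a cell at
once, but the computation fails if two write to the same cell at once.
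The {\em error\/} of a sampling algorithm is the total variation
distance between its output and the desired distribution, with failure
counted as an additional outcome. Logarithms written $\log$ have base
two, and estimates are for sufficiently large systems.

\subsection{Standard subroutines}
\label{su-tools}

For a graph with $N$ sites and $M$ bonds, given as a list, each of the
following takes $O(\log N)$ time with $N+M$ processors and never fails:
\begin{itemize}
\item sorting $O(N+M)$ keys~\cite{Co}, prefix sums and pointer jumping;
\item rooting a forest and computing depths, subtree sizes and preorder
numbers for a prescribed order of children~\cite{TaVi}, after which
ancestry can be tested in constant time;
\item finding a minimum spanning forest~\cite{ChHaLa};
\item generating a uniform random permutation of the sites~\cite{Hag}.
\end{itemize}

\subsection{Selecting among a few marked cells}

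Finding the smallest of $n$ numbers ordinarily takes $\Theta(\log n)$
time. It can be done faster if only a few of the numbers are present.
This is a form of the compaction problem studied in~\cite{FiKo}, and we
prove the version that we use.

\begin{lemma}
\label{le-select}
Fix $\beta>0$. If $O(\log^2 n)$ of the integers $1,\ldots,n$ are
marked, then the smallest marked integer, or the absence of one, can be
found in $O(\log^{2/3}n)$ time with polynomially many processors and
failure probability at most $n^{-\beta}$.
\end{lemma}

\begin{proof}
Put $\sigma=\lceil\log^{2/3}n\rceil$,
$k=\lceil(2\beta+2)\log^{1/3}n\rceil$ and $d=\lceil n^{1/k}\rceil$.
Suppose first that at most $k$ out of $d$ cells are nonempty. Assign a
processor to each set of at most $k$ cells, so that at most
$(d+1)^k\le3^kn$ processors are used. In $O(k)$ steps each learns
whether all of its cells are nonempty and, if so, their minimum. Then,
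for $j=k,k-1,\ldots,1$, every processor with $j$ cells, all nonempty,
reads the output cell and writes its minimum there if the cell is still
empty. The only one that ever writes is the processor holding precisely
the nonempty cells. A tree of these stages, with degree $d$ and height
$k$, finds the smallest of at most $k$ marked integers in $O(k^2)$
time.

Now give each integer an independent uniform color from a set of
$2^\sigma$ colors. Run one tree for each color and combine the results
in $O(\sigma)$ time. The number $R$ of marks satisfies
$R\le2^{\sigma/2}\le n$. Hence the probability that $k+1$ marks share a
color is at most
$R^{k+1}2^{-\sigma k}\le n2^{-\sigma k/2}\le n^{-\beta}$.
\end{proof}

\section{Growth models on general graphs}
\label{se-growth}

\subsection{The growth rules}

Throughout, $G=(V,E)$ is a connected undirected graph. For a set $X$ of
sites, the {\em perimeter\/} $\partial X$ consists of the sites outside
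$X$ that have a neighbor in $X$.

In invasion percolation and Eden growth a cluster grows from a nonempty
set $S\subseteq V$, and $N=|V|$. In {\em invasion percolation\/} the
sites have independent uniform weights, and the lightest perimeter site
is added at each step. With {\em trapping}, a sink $s'\notin S$ is
specified, and a perimeter site is eligible only if it is joined to
$s'$ by a path that avoids the cluster. Growth then ends when $s'$ is
added. In {\em Eden growth\/} a uniformly chosen perimeter site is
added at each step.

{\em RSOS growth\/} takes place on the $N=|V|(H+1)$ sites $[i,h]$ with
$i\in V$ and $0\le h\le H$. For $h\ge1$ the {\em predecessors\/} of
$[i,h]$ are the sites $[j,h-1]$ with $j$ equal or adjacent to $i$. The
initial cluster $S$ contains all sites of height zero and all
predecessors of its members. A site outside the cluster is allowed to
grow once its predecessors are all in the cluster, and each step adds a
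uniformly chosen allowed site. For these three models the output is the
complete order in which sites are added. Smaller clusters are initial
segments of this order.

In {\em ballistic deposition\/} each $i\in V$ has a height $h(i)$. At
each of $K$ steps a uniformly chosen site $i$ has its height replaced
by the maximum of $h(i)+1$ and the heights of its neighbors. The output
is the height function after every step. Here we let $N$ be the sum of
$|V|$, $K$ and the largest initial height.

\subsection{Invasion percolation and the elimination tree}
\label{su-ip}

Merge $S$ into a single root and discard loops and repeated bonds. Only
the ranks of the weights matter. We therefore name the other sites
$1,\ldots,r-1$ in order of increasing weight, and name the root $r$.
This subsection applies to any such naming.

The {\em basin\/} $B(v)$ is the connected component of $v$ in the
subgraph induced by $\{1,\ldots,v\}$. Every site of $\partial B(v)$ is
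larger than $v$. The {\em elimination tree\/} $\ET$ has root $r$, and
the parent of $v\ne r$ is $\min\partial B(v)$. The basins of the
children of $v$ are exactly the components of $B(v)-\{v\}$. It follows
that $B(v)$ is the set of sites in the subtree of $\ET$ rooted at $v$,
and that $v$ has a neighbor in the basin of each of its children.

For $v\ne r$, define the {\em gate\/} $g(v)$ to be the first site of
$\partial B(v)$ to be invaded. The root counts as invaded at step zero.

\begin{lemma}
\label{le-gate}
{\rm (a)} The invasion order is the preorder of the tree with parent
function $g$, when children are visited in increasing order.

{\rm (b)} Let $z$ be a child of $v$ in $\ET$. If $v\ne r$ and $g(v)$
has a neighbor in $B(z)$, then $g(z)=g(v)$. Otherwise $g(z)=v$.
\end{lemma}

\begin{proof}
No site of $B(v)$ is invaded before $g(v)$. The set
$B(v)\cup\{g(v)\}$ is connected. So, from the invasion of $g(v)$ until
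$B(v)$ is full, some site of $B(v)$ is on the perimeter and nothing
larger than $v$ is invaded. Thus $g(v)$ is the last site larger than
$v$ that precedes $v$ in the invasion order. Consequently the proper
descendants of a site $u$ in the tree of gates form the maximal run of
smaller sites that follows $u$, and the children of $u$ are the
successive maxima of this run. This proves~(a).

For (b), note that
$v\in\partial B(z)\subseteq\{v\}\cup\partial B(v)$. If $v=r$, then
$\partial B(z)=\{r\}$. If $v\ne r$, the preceding paragraph shows that
$g(v)$ is invaded before $v$, and $v$ before every other site of
$\partial B(v)$. The first invaded site of $\partial B(z)$ is therefore
$g(v)$ if $g(v)\in\partial B(z)$, and $v$ if not.
\end{proof}

Trapping deletes sites from the invasion order without rearranging the
others, as observed in~\cite{MaGr}. The sites that remain can be read
from a second elimination tree.

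\begin{lemma}
\label{le-trap}
Rename the sites in the reverse of the order of invasion without
trapping, and let $\ET'$ be the resulting elimination tree. The order
of invasion with trapping is the path from the root to $s'$ in $\ET'$.
\end{lemma}

\begin{proof}
Let $c(0)=r,c(1),\ldots$ be the order without trapping, and put
$C_k=\{c(0),\ldots,c(k)\}$. Let $D_k$ be the component of $s'$ in
$G-C_k$, taken to be empty once $s'\in C_k$. For $k\ge1$ the new basin
of $c(k)$ is its component in $G-C_{k-1}$. Hence $c(k)$ lies on the
stated path if and only if $c(k)\in D_{k-1}$. The path meets these
sites in order of increasing $k$.

Let $C'_k\subseteq C_k$ consist of $r$ and these sites up to step $k$.
We show by induction that growth with trapping produces $C'_k$, in this
order, and that $D_k$ is also the component of $s'$ in $G-C'_k$. Both
statements hold for $k=0$. If they hold for $k$, then
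$\partial D_k\subseteq C'_k$, so a site of $D_k$ is on the perimeter of
$C'_k$ exactly when it is on the perimeter of $C_k$. If
$c(k+1)\in D_k$, it is therefore the lightest eligible site, and its
removal affects $D_k$ in the same way in both processes. If
$c(k+1)\notin D_k$, then $D_{k+1}=D_k$ and $C'_{k+1}=C'_k$.
\end{proof}

\subsection{Eden and RSOS growth as directed percolation}
\label{su-network}

A {\em network\/} is a directed graph whose edges are open
independently, each with its own probability. A vertex {\em reaches\/}
another if an open directed path leads from the first to the second.
The network is {\em layered\/} if its vertices are divided into layers
and every edge goes from one layer to the next.

Both growth models can be driven by independent clocks. This is a
variant of Richardson's construction~\cite{Ri} and of the random lists
of~\cite{MaGr}. Fix an integer $\alpha\ge1$, and put $p=N^{-\alpha-3}$
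and $T=N^2/p$. At each time $t=1,\ldots,T$ every site {\em rings\/}
independently with probability $p$. A site joins the cluster at time
$t$ if it rings then and was allowed to grow at time $t-1$.

Given that some allowed site rings, the probability that a second one
rings at the same time is at most $Np$. Given that exactly one rings,
it is uniform among the allowed sites. Until the cluster is complete
there is always an allowed site, so the wait for the next addition
exceeds $N/p$ with probability at most $e^{-N}$. There are at most $N$
additions. Sorting the sites by joining time thus samples the growth
order with error at most
\begin{equation}
\label{eq:clock}
N^2p+Ne^{-N}\le\tfrac12N^{-\alpha}.
\end{equation}

For Eden growth take a vertex $(x,t)$ for each site $x$ and time
$0\le t\le T$. Between times $t-1$ and $t$ insert a layer with two
vertices $x'_t$ and $x''_t$ for each $x$. The edges
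$(x,t-1)\to x'_t\to(x,t)$ are always open, and so are the edges
$(y,t-1)\to x''_t$ for $y$ adjacent to $x$. The edge $x''_t\to(x,t)$ is
open when $x$ rings at time $t$. Then $x$ is in the cluster at time $t$
if and only if $(x,t)$ is reached from $S\times\{0\}$.

For RSOS growth we follow the empty sites instead. The cluster always
contains the predecessors of its members. So $x$ is empty at time $t$
if and only if either a predecessor of $x$ is empty at time $t-1$, or
$x$ is empty at time $t-1$ and does not ring at time $t$. Let
$(y,t-1)\to(x,t)$ be always open when $y$ is a predecessor of $x$, and
let $(x,t-1)\to(x,t)$ be open when $x$ does not ring at time $t$. Then
$x$ is empty at time $t$ if and only if $(x,t)$ is reached from some
$(y,0)$ with $y\notin S$.

In both cases we have a layered network of polynomial size that does
not depend on $S$.

\subsection{Records in a random network}

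Let $a_1,\ldots,a_k$ be vertices of a network and let $Z$ be a set of
vertices. Call $a_j$ a {\em record\/} if it reaches a vertex of $Z$
that none of $a_1,\ldots,a_{j-1}$ reaches. The next lemma shows that
records are few unless a connection to $Z$ is overwhelmingly likely.
The bound does not involve the size of the network.

\begin{lemma}
\label{le-record}
Let $\lambda>0$, and suppose that with probability at least
$e^{-\lambda}$ no $a_j$ reaches $Z$. Then the number $Y$ of records
satisfies $\Pr[Y\ge m\lceil2\lambda\rceil]\le2^{-m}$ for every integer
$m\ge1$.
\end{lemma}

\begin{proof}
Let $C_j$ be the set of vertices reached from $a_1,\ldots,a_j$, and let
$\eta_j=\Pr[C_j\cap Z=\emptyset]$, so that $\eta_0=1$. No open edge
leaves $C_j$, and hence an open path that ends outside $C_j$ avoids
$C_j$ altogether. Thus $a_{j+1}$ is a record if and only if it reaches
$Z$ in the network with $C_j$ deleted. The event $C_j=C$ depends only
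on edges whose tails are in $C$. Given $C_j$, the probability of a
record is therefore $f(C_j)$, where $f(C)$ is the probability that
$a_{j+1}$ reaches $Z$ by a path avoiding $C$.

Both $f(C_j)$ and the indicator of $C_j\cap Z=\emptyset$ are decreasing
functions of the set of open edges. Harris's inequality~\cite{Har} says
that two decreasing functions of independent variables have nonnegative
covariance. It gives
\[
\Pr[a_{j+1}\mbox{ is a record}]
\le\mathbb{E}\,[\,f(C_j)\mid C_j\cap Z=\emptyset\,]
=1-\frac{\eta_{j+1}}{\eta_j}\le\ln\frac{\eta_j}{\eta_{j+1}} .
\]
Summing over $j$ yields $\mathbb{E}Y\le\lambda$. With
$q=\lceil2\lambda\rceil$ we get $\Pr[Y\ge q]\le1/2$.

Now condition on $C_1,\ldots,C_j$, which determine the records among
$a_1,\ldots,a_j$. The later records are exactly the records of the
remaining list when $C_j$ is deleted from the network, from the list
and from $Z$. The edges of this smaller network keep their original
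independent distribution. Deleting vertices can only make a connection
less likely, so the hypothesis still holds with the same $\lambda$.
Hence the conditional probability of $q$ further records is at most
$1/2$. Applying this at the $q$th record, the $2q$th record, and so on,
proves the lemma.
\end{proof}

\section{Faster parallel algorithms for growth models}
\label{se-algorithms}

The algorithms fall into two groups. Those for invasion percolation use
elimination trees, and those for Eden and RSOS growth use stored
samples. All statements refer to connected graphs and to the machine of
Section~\ref{se-parallel}.

\begin{theorem}
\label{th-ip}
Invasion percolation, with or without trapping, can be sampled exactly
on a graph with $N$ sites and $M$ bonds in worst case time $O(\log N)$
with $N+M$ processors. Every exact algorithm that receives the graph as
input needs $\Omega(\log N)$ time, however many processors it has.
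\end{theorem}

\begin{theorem}
\label{th-table}
Fix an integer $\alpha\ge1$. Given a suitable table of polynomial size,
Eden growth and RSOS growth can be sampled with error at most
$N^{-\alpha}$ in $O(\log^2N/\log\log N)$ time with polynomially many
processors. The table depends on $G$, and on $H$ for the RSOS model,
but not on the initial cluster. With probability at least
$1-N^{-\alpha}$, a suitable table is produced in $O(\log^2N)$ time by
polynomially many processors.
\end{theorem}

\begin{theorem}
\label{th-hard}
Let $\tau(N)\ge\log N$ be nondecreasing. Suppose that Eden growth, RSOS
growth or ballistic deposition can be sampled without a table, for all
graphs and initial clusters, with error at most $1/10$ in time
$\tau(N)$ with polynomially many processors. Then reachability in a
directed graph on $m$ vertices can be decided with error probability at
most $1/3$ in time $O(\tau(m^{O(1)}))$ with polynomially many
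processors.
\end{theorem}

\subsection{Algorithms based on elimination trees}

We begin by merging $S$ into a root and naming the other sites by a
uniform random permutation. Everything after this is deterministic.
Each numbered step in this subsection takes $O(\log N)$ time with $N+M$
processors.

\subsubsection{Building the tree}

\noindent{\bf Parallel Elimination Tree Algorithm}
\begin{enumerate}
\item Give each bond $\{x,u\}$ with $x<u$ the key $(u,x)$, and order
keys lexicographically. Find the minimum spanning tree $F$ and root it
at $r$.
\item Let $\gamma(x)$ be the key of the bond from $x$ to its parent in
$F$, and let $\gamma_1(x)$ be its first entry. Both are infinite for
$x=r$. For each $x\ne r$ find the nearest ancestor in $F$ with a larger
value of $\gamma$.
\item List the tree formed by these pointers in preorder, visiting
children in order of increasing $\gamma$. Call the list
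$x_1,\ldots,x_r$, and set $\gamma_1(x_{r+1})=\infty$.
\item For each site $v=x_k\ne r$, find the largest $i\le k$ and the
smallest $j>k$ for which $\gamma_1(x_i)>v$ and $\gamma_1(x_j)>v$. The
parent of $v$ in $\ET$ is $\min\{\gamma_1(x_i),\gamma_1(x_j)\}$.
\end{enumerate}

For Step~2, pointer jumping tabulates the $2^j$th ancestor of each site
and the largest key on the way to it. Each site then makes a binary
search. Step~4 is done in the same way on the list.

Correctness rests on the known fact that Prim's order lists each single
linkage cluster consecutively (see~\cite{WaYuGuSh}). We include the
argument. Consider invasion on the tree $F$ with site weights $\gamma$.
A basin in a rooted tree can only be entered from above, so the
pointers of Step~2 are the gates of this process. By
Lemma~\ref{le-gate}(a), Step~3 gives its order.

For $\theta\le r$ let $F_\theta$ be the forest of those bonds of $F$
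whose ends are both at most $\theta$. Each component of $F_\theta$ has
a top site with $\gamma_1>\theta$, and all its other sites have
$\gamma_1\le\theta$. Once the top is invaded, the component fills
before any other top is invaded. The components are therefore the
segments obtained by cutting the list just before each site with
$\gamma_1>\theta$. Since $F$ is a minimum spanning tree, the component
of $v\le\theta$ in $F_\theta$ is also its component in the subgraph of
$G$ induced by $\{1,\ldots,\theta\}$. At $\theta=v$ this component is
$B(v)=\{x_i,\ldots,x_{j-1}\}$. It first grows when $\theta$ reaches
$\min\partial B(v)$, and this is also when one of the two bounding cuts
first disappears. This justifies Step~4.

The order $x_1,\ldots,x_r$ is not in general the site invasion order on
$G$. On the cycle $4,1,3,2$ with root $4$, the sites are invaded in the
order $4,1,2,3$. Deleting the bond $\{4,2\}$ leaves $F$ and $\ET$
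unchanged but changes the order to $4,1,3,2$. The next algorithm
accounts for the bonds outside $F$.

\subsubsection{Invasion percolation}

At each site of $\ET$ that is not a leaf, call one child of maximum
subtree size {\em heavy}. The edges to heavy children divide $\ET$ into
{\em heavy paths}, each ending at a leaf. The {\em level\/} of a heavy
path, and of its sites, is the number of other heavy paths met on the
way to the root. Subtree size at least doubles when we move up from a
child that is not heavy, so no level exceeds $\log N$.

Let $P$ be a heavy path with top $t$, and let $u$ have a neighbor in
$B(t)$. Define $\low(u,P)$ to be the lowest $z\in P$ such that $u$ has
a neighbor in $B(z)$. If $u\in P$ is not a leaf, put
$\nxt(u)=\low(u,P)$, which is strictly below $u$. Put
$y(P)=\low(g(t),P)$ if $t\ne r$, and $y(P)=r$ if $t=r$. The {\em
chain\/} of $P$ is the sequence given by $y_0=y(P)$ and
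$y_{i+1}=\nxt(y_i)$. It ends at the leaf of $P$. Applying
Lemma~\ref{le-gate}(b) down the path gives, for $z\in P-\{r\}$,
\begin{equation}
\label{eq:chain}
g(z)=\begin{cases}
g(t)&\mbox{if $z$ is at or above $y_0$,}\\
y_i&\mbox{if $z$ is strictly below $y_i$ and at or above $y_{i+1}$.}
\end{cases}
\end{equation}

\noindent{\bf Parallel Invasion Percolation Algorithm}
\begin{enumerate}
\item Build $\ET$ and number it in preorder, visiting heavy children
last. Sort the neighbors in $G$ of each site by these numbers.
\item For each site $x$ and each $j$ up to the level of $x$, store the
highest site $t_j(x)$ and the lowest site $z_j(x)$ of level $j$ on the
path from $r$ to $x$.
\item Compute all pointers $\nxt(u)$, and prepare the forest they form
for ancestry tests. Set $y(P)=r$ for the path $P$ of level zero.
\item For $j=1,\ldots,\lfloor\log N\rfloor$ do the following, in
parallel for all heavy paths $P$ of level $j$. Let $t$ be the top of
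$P$ and let $v$ be its parent. Call a pair $(u,x)$ {\em active\/} if
$x$ is the last neighbor of $u$ in $B(t)$.
\begin{enumerate}
\item Set $g(t)\leftarrow v$.
\item If $v\ne r$, an active pair $(u,x)$ with $g(v)=u$ sets
$g(t)\leftarrow u$.
\item The active pair $(u,x)$ with $u=g(t)$ sets
$y(P)\leftarrow z_j(x)$.
\end{enumerate}
\item Mark the chains and compute the remaining gates from
Eq.~(\ref{eq:chain}).
\item Output the preorder of the tree of gates, visiting children in
increasing order.
\end{enumerate}

Heavy children come last in the numbering, so the basins of the sites
of $P$ are nested final segments of the interval that numbers $B(t)$.
Hence, if $P$ has level $j$ and $x$ is the last neighbor of $u$ in
$B(t)$, then $\low(u,P)=z_j(x)$. This justifies Step~4(c), and it
allows each $\nxt(u)$ to be found by one binary search. In Step~2 the
tops of the heavy paths are found by pointer jumping, and each site
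then walks to the root one heavy path at a time.

Steps~4(a) and~4(b) implement Lemma~\ref{le-gate}(b). We must check
that each pass through Step~4 takes constant time. Assign a processor
to each ordered pair $(u,x)$ of adjacent sites. In pass $j$ it works
only for the path with top $t_j(x)$, and it is idle if $x$ has level
less than $j$. It decides whether it is active by looking at the entry
after $x$ in the list of $u$.

The value $g(v)$ may not have been computed yet, but the processor only
has to test whether it equals $u$. The heavy path $P'$ containing $v$
has level $j-1$, so $y(P')$ is known, as is the gate of its top unless
that top is $r$. The site $u$ is on the chain of $P'$ if and only if it
is $y(P')$ or an ancestor of $y(P')$ in the forest of Step~3.
Eq.~(\ref{eq:chain}) thus decides whether $g(v)=u$ with one ancestry
test and a few comparisons. For given $u$ and $t$ at most one pair is
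active, and $g(v)$ and $g(t)$ are single sites. All writes are
therefore exclusive.

In Step~5 each site finds the nearest marked site strictly above it on
its heavy path by pointer jumping. If there is none, its gate is that
of the top. Step~6 is correct by Lemma~\ref{le-gate}(a).

\subsubsection{Invasion percolation with trapping}

Run the preceding algorithm, rename the sites in reverse order of
invasion, and build a second elimination tree. Output $s'$ and its
ancestors in order of increasing depth. By Lemma~\ref{le-trap} this is
the order with trapping. This completes the proof of the upper bound in
Theorem~\ref{th-ip}.

\subsection{Algorithms based on stored samples}

Take the layered network of Section~\ref{su-network} for either model,
and number its vertices $1,\ldots,n$, where $N\le n\le N^{O(1)}$. The
table contains the reachability relations of $J=16n^{2\alpha+4}$
independent samples of the network. It is computed by repeated squaring
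in $O(\log^2N)$ time.

To grow a cluster we draw a fresh sample of the edges. Unless we say
otherwise, reachability refers to this fresh sample. We show how to
compute reachability from the first layer to one chosen layer. Doing so
for all layers in parallel, with the same fresh sample, gives the
growth order from any $S$ in $O(\log N)$ further steps.

\subsubsection{Merging blocks of layers}

If $v$ reaches $w$, let $\pi(v,w)$ be the lexicographically first open
path from $v$ to $w$. All paths between two given vertices have the
same length. Hence every subpath of $\pi(v,w)$ is the lexicographically
first open path between its own ends.

A {\em block\/} is the part of the network between two layers. It is
{\em solved\/} if, for each $v$ in its first layer, we have the list of
vertices $a$ in its last layer that $v$ reaches, sorted by the
lexicographic order of the paths $\pi(v,a)$. Blocks between consecutive
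layers are solved by sorting. A {\em round\/} divides the solved blocks
into groups of $\lceil\log^{1/3}n\rceil$ consecutive blocks, the last
group possibly being smaller, and merges each group into one solved
block. After $O(\log n/\log\log n)$ rounds one block remains. It is
enough to carry out a round in $O(\log n)$ time.

Consider a group of $Q$ blocks with boundary layers $V_0,\ldots,V_Q$.
For $v\in V_i$ and $w\in V_j$ with $i<j$, let $\first(v,w)$ and
$\last(v,w)$ be the vertices of $\pi(v,w)$ in $V_{i+1}$ and $V_{j-1}$,
if this path exists. Let $a_1,\ldots,a_k$ be the sorted list of $v$ in
$V_{i+1}$, and let $Z$ be the set of vertices of $V_{j-1}$ that reach
$w$. Both are available at the start of the round. Notice that
$\first(v,w)$ is the earliest vertex in the list that reaches $w$.

\medskip
\noindent{\bf Parallel Block Merging Algorithm}
\begin{enumerate}
\item For all pairs $(v,w)$ with $j-i\le2$, compute reachability,
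$\first(v,w)$ and $\last(v,w)$ directly.
\item For all pairs with $j-i\ge3$ and all stored samples $s$, let
$\kappa_s$ be the least $l$ such that $a_l$ reaches $Z$ {\em in sample
$s$}, or $k+1$ if there is none. Set
$\theta(v,w)\leftarrow\max_s\kappa_s$.
\item For $d=3,\ldots,Q$ do the following, in parallel for all pairs
with $j-i=d$.
\begin{enumerate}
\item Mark each $l\le\min\{k,\theta(v,w)\}$ such that $a_l$ reaches $w$
and
\[
\first(v,\last(a_l,w))=a_l .
\]
\item Find the smallest marked $l$ by Lemma~\ref{le-select}. Set
$\first(v,w)\leftarrow a_l$ and $\last(v,w)\leftarrow\last(a_l,w)$. If
nothing is marked, declare that $v$ does not reach $w$.
\end{enumerate}
\item For each $v\in V_0$, sort the vertices $w\in V_Q$ that it reaches
by the order of the paths $\pi(v,w)$.
\end{enumerate}

Steps~1 and~2 consist of a constant number of stages of minima and
maxima over polynomially many values, and take $O(\log n)$ time.
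Step~3(a) refers only to pairs that are $d-1$ blocks apart, and takes
constant time. Step~3 as a whole therefore takes
$O(Q\log^{2/3}n)=O(\log n)$ time. In Step~4 the vertices of $\pi(v,w)$
in the boundary layers are found by following $\first(\cdot,w)$ at most
$Q$ times. To compare two paths from $v$, locate the first boundary
layer in which they differ and consult the sorted list of their common
vertex in the preceding one. A comparison costs $O(Q)$ time. We make
all comparisons at once and obtain the ranks by counting, in
$O(\log n)$ time. Polynomially many processors suffice throughout.

\subsubsection{Correctness and the probability of failure}

Fix a pair with $j-i\ge3$, and suppose that all earlier values have
been computed correctly. Define $\kappa$ in the same way as $\kappa_s$,
but using the fresh sample.

If $v$ does not reach $w$, nothing is marked. Otherwise
$a_\kappa=\first(v,w)$. By the subpath property, $b=\last(a_\kappa,w)$
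equals $\last(v,w)$, and $\first(v,b)=a_\kappa$. So $\kappa$ is marked
provided $\kappa\le\theta$, and no smaller index is marked. In that
case Step~3(b) gives the correct values if the selection succeeds.

Next, suppose that $l$ is marked and put $b=\last(a_l,w)$. Then
$b\in Z$, and $\first(v,b)=a_l$ says that no earlier vertex of the list
reaches $b$. Thus {\em every marked vertex is a record}.

The list $a_1,\ldots,a_k$ depends only on the fresh edges between $V_i$
and $V_{i+1}$, and $Z$ only on those between $V_{j-1}$ and $V_j$.
Condition on these edges. The variables
$\kappa,\kappa_1,\ldots,\kappa_J$ then depend only on edges between
$V_{i+1}$ and $V_{j-1}$, and they are independent and identically
distributed. Write $\eta_l$ for the conditional probability that
$\kappa>l$. There are four ways in which the pair can cause trouble.
\begin{itemize}
\item[(i)] $\kappa>\theta$. By symmetry this has probability at most
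$1/(J+1)$.
\item[(ii)] $\eta_{\theta-1}<J^{-2}$. Let $l$ be the least index with
$\eta_l<J^{-2}$. This event requires $\kappa_s>l$ for some $s$, so its
probability is at most $J\cdot J^{-2}=1/J$.
\item[(iii)] Event (ii) does not occur, but $a_1,\ldots,a_{\theta-1}$
include at least $R=\lceil\log J\rceil\lceil4\ln J\rceil$ records. The
threshold $\theta$ is independent of the fresh edges between $V_{i+1}$
and $V_{j-1}$. We may therefore condition on it and apply
Lemma~\ref{le-record} to that part of the network, with
$\lambda=2\ln J$. The probability is at most $1/J$.
\item[(iv)] There are at most $R=O(\log^2n)$ marks, but the selection
fails. Each selection uses new random colors. A sufficiently large
$\beta$ in Lemma~\ref{le-select} makes the probability at most $1/J$.
\end{itemize}

If neither (ii) nor (iii) occurs, there are at most $R$ marks,
including a possible mark at $\theta$ itself. All four events can be
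defined from the true values of $\first$ and $\last$, whatever the
algorithm has computed. If none of them occurs for any pair, induction
on the rounds and on $d$ shows that all values are correct and that no
two writes conflict.

There are at most $n$ choices of the final layer, at most $n$ rounds
for each, and at most $n^2$ pairs in a round. Averaged over the table,
the probability of any trouble is at most $4n^4/J=n^{-2\alpha}/4$. By
Markov's inequality, with probability at least $1-n^{-\alpha}$ the
table is one for which the probability of trouble is at most
$n^{-\alpha}/4$. Call such a table suitable. This property does not
involve $S$. In the absence of trouble the output is exactly the order
generated by the fresh clocks. Adding the error in
Eq.~(\ref{eq:clock}) proves Theorem~\ref{th-table}.

\subsection{Limits on further speed up}

\subsubsection{Invasion percolation}

A probabilistic CREW P-RAM without write conflicts needs
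$\Omega(\log m)$ time to compute the OR of $m$ bits with bounded error,
for any number of processors~\cite{DiKuRe}. Given such bits, form a
path $r,a,s'$ and add sites $u_1,\ldots,u_m$ adjacent to $a$. Join
$u_i$ to $r$ if the $i$th bit is one, and to $s'$ if it is zero. The
list of bonds is written in constant time. Take $S=\{r\}$. With or
without trapping, the first site invaded is $a$ if all the bits are
zero. Otherwise it differs from $a$ with probability at least $1/2$.
Two runs of an exact algorithm thus compute the OR with error at most
$1/4$. This completes the proof of Theorem~\ref{th-ip}.

\subsubsection{Eden growth, ballistic deposition and RSOS growth}

We now prove Theorem~\ref{th-hard}. Given a directed graph on $m$
vertices, make copies $(x,j)$ of its vertices for $0\le j\le m$. Join
$(x,j)$ and $(y,j+1)$ by an undirected bond when $x=y$ or $x\to y$ is
an edge. Let $s$ be the copy of the source in layer $0$, and $t$ the
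copy of the target in layer $m$. If the target is reachable, the
distance from $s$ to $t$ is $m$. If not, it is at least $m+2$, by
parity. Let $L$ be the component of $s$. We may assume that it contains
$t$, since otherwise the answer is no. The graph $L$, and each instance
below, is constructed in $O(\log m)$ time with polynomially many
processors.

For Eden and RSOS growth we use the waiting time description recalled
in~\cite{MaGr}. Each site waits for an independent exponential time of
mean one, counted from the moment it is first allowed to grow. Because
these times have no memory, the resulting order has the correct
distribution.

For {\em Eden growth}, replace each bond of $L$ by a path of
$\ell=m^6$ bonds. Attach to $s$ a further path made of $m+1$ segments
of $\ell$ bonds, ending at $t'$, and take $S=\{s\}$. A site joins at
the minimum total waiting time of a path from $s$ to it. There are
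$O(m^3)$ segments in all, and the weight of each, in either direction,
is a sum of $\ell$ waiting times. Put $\delta=1/(2m+4)$. By Chebyshev's
inequality, all these sums lie between $(1-\delta)\ell$ and
$(1+\delta)\ell$ with probability $1-O(1/m)$. We have
\[
m(1+\delta)<(m+1)(1-\delta)\quad\mbox{and}\quad
(m+1)(1+\delta)<(m+2)(1-\delta).
\]
On this event, $t$ joins before $t'$ if and only if the target is
reachable.

For {\em ballistic deposition}, use the same graph, with $\nu$ sites,
and run for $K=\nu^3$ steps. Start with a column of height $K+1$ at $s$
and height zero elsewhere. Let $W$ be the set of sites with height
greater than $K$. By induction, heights outside $W$ are at most $k$
after $k\le K$ steps, and a chosen site outside $W$ enters $W$ exactly
when it has a neighbor there. Hence $W$ grows as an Eden cluster. The
probability that it is incomplete after $K$ steps is at most
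$\nu(1-1/\nu)^{\nu^2}=o(1)$. We again compare the joining times of $t$
and $t'$.

For {\em RSOS growth}, use $L$ itself with an attached path
$q_0,\ldots,q_\ell=s$, where now $\ell=m^3$. Give $q_k$ initial height
$k$, give $(x,j)$ initial height $\ell+j$, and put $H=\ell+m+1$.
Neighboring heights differ by exactly one, so this is a legal initial
cluster. A column may first grow as soon as all its initially lower
neighbors have grown. Its first growth time is therefore the maximum
total waiting time along an ascending path that ends there. If the
target is reachable, an ascending path leads from $s$ to $t$, so $s$
grows before $t$. If not, no ascending path to $t$ passes through $s$.
The first growth time of $t$ is then at most a sum of $m(m+1)$ waiting
times, while that of $s$ is a sum of $m^3+1$. In this case $t$ grows
first with probability $1-o(1)$.

In each model the answer is read from one sample in $O(\log m)$ time.
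It is wrong with probability at most $1/10+o(1)$, and the theorem
follows.

\section{Discussion}
\label{se-discussion}

Minimum weight paths give the four growth models a common running time,
but they conceal a difference among them. Invasion percolation depends
only on comparisons of weights, and its whole history can be recovered
from undirected connectivity and operations on trees. It can be
simulated in optimal time with a linear number of processors, even with
trapping. The other three models can express directed reachability. For
them, the time bound of~\cite{MaGr} cannot be improved on general
graphs and initial clusters without either preprocessing or progress on
that problem.

For Eden and RSOS growth, preprocessing does help. Past runs contain no
information about the random choices of the next run, yet they indicate
where its paths need to be sought. The result has clear limitations. It
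saves only a factor of $\log\log N$, the sampling is approximate, and
the number of processors is a large polynomial. We do not know whether
the table can be avoided on a regular lattice, where
Theorem~\ref{th-hard} does not apply.

We have not lowered the running time for ballistic deposition. When
that model is written as a reachability problem, one arriving particle
opens edges at many heights. The edges are then dependent, and
Lemma~\ref{le-record} is not available. Finally, our logarithmic lower
bound comes from the need to read the graph. Machta and Greenlaw
suggested that self-similar or self-affine growth should itself require
logarithmic time. For a fixed lattice, that question is not settled
here.

\end{document}
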